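\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cm}{\underline{c}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Convergence of Natural Policy Gradient\\ for Infinite-State Queueing MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grosof, Maguluri and Srikant state an $O(1/\sqrt T)$ convergence rate for the Natural Policy Gradient (NPG) algorithm on a class of countable-state average-reward Markov Decision Processes (MDPs) that includes many queueing systems. We give a short, self-contained proof. A single drift inequality bounds, in each state, the sum of the improvements made by all iterations. The argument works for every learning rate. It gives $O(1/\sqrt T)$ for the original learning rates and $O(1/T)$ for a constant one.

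The original statements need two corrections. The initial policy must give weight to the optimal actions, and its relative value function must be integrable under the optimal policy. We show by counterexamples that neither condition can be omitted. For the queueing systems we prove the second condition, and the first holds once MaxWeight is slightly randomized.
\end{abstract}

\section{Introduction}

Scheduling a queueing system is an MDP with infinitely many states, unbounded costs and a long-run average objective. Natural Policy Gradient (NPG) is a basic method for optimizing MDPs, but its finite-state guarantees involve constants that are infinite for such systems.

Grosof, Maguluri and Srikant \cite{GMS} address this with an $O(1/\sqrt T)$ bound for a general class of countable-state MDPs, which they apply to a family of queueing models. They view NPG as an expert advice algorithm running in each state. This requires a bound on the range of the state-action values of every iterate, and a learning rate tuned to that range. Most of their proof is spent on this bound.

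We show that the range is not needed. The regret of NPG in a state is controlled by the improvements that NPG makes in that state, and these improvements telescope.

\medskip\noindent\textbf{Main contributions:}
\begin{itemize}
\item Theorem~\ref{thm:queue} gives the $O(1/\sqrt T)$ rate for every queueing model of \cite{GMS}, for every moment $\alpha\ge1$ of the queue length, with the learning rates of \cite{GMS}. It also gives $O(1/T)$ with any constant learning rate.
\item Theorem~\ref{thm:general} gives the same rates for general MDPs. It uses only two of the original structural assumptions: rewards are bounded above, and one state can be reached uniformly from the high-reward states.
\item The general proof rests on three short lemmas. They replace Lemmas 1--9 of \cite{GMS}, including the appeals made there to the Foster--Lyapunov theorem and to a regret bound for expert advice.
\end{itemize}

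Our statements differ from the printed ones, because Theorems 1 and 2 of \cite{GMS} are false as printed (Proposition~\ref{prop:false}). First, NPG never moves from a deterministic policy such as MaxWeight. Second, under the general assumptions of \cite{GMS}, it can remain at a suboptimal policy even from a uniform start. Our general theorem adds one condition for each problem, and the original proof relies on both implicitly (Section~\ref{sec:challenges}). In the queueing theorem, the only change is that the initial policy takes a random action with a small fixed probability.

Like \cite{GMS}, we study the exact algorithm. We do not revisit their separate result on discounted rewards. The remaining sections are as follows:
\begin{itemize}
\item Section~\ref{sec:prior}: earlier work, and the ideas we take from it.
\item Section~\ref{sec:model}: the model, the algorithm and the assumptions.
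\item Section~\ref{sec:results}: the results, the obstacles and an outline of the argument.
\item Section~\ref{sec:proofs}: the proofs.
\item Appendices~\ref{app:examples} and~\ref{app:perturb}: the counterexamples, and how to randomize a general initial policy.
\end{itemize}

\section{Prior work}\label{sec:prior}

We review NPG on infinite state spaces in Section~\ref{sec:prior-inf}, other NPG analyses in Section~\ref{sec:prior-fin}, and the classical tools we use in Section~\ref{sec:prior-pi}.

\subsection{NPG with infinite state space}\label{sec:prior-inf}

The closest work is \cite{GMS}, and we know of no other proof in its setting. Murthy et al.\ \cite{MGMS} use the same expert advice method and allow errors in the values, but they assume that all policies satisfy a common drift condition. Their $O(1/\sqrt T)$ term involves the mean of the Lyapunov function under the optimal policy, which corresponds to our condition \eqref{eq:C2}. Here, as in \cite{GMS}, unstable policies are allowed.

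\subsection{NPG with finite state space or discounting}\label{sec:prior-fin}

NPG is due to Kakade \cite{Kakade}, and the expert advice view to Even-Dar et al.\ \cite{EKM}. Agarwal et al.\ \cite[Theorem 16]{AKLM} obtain an $O(1/T)$ discounted rate by charging the normalizing constant of each update to the resulting gain in value. Our proof follows this plan, and Lemma~\ref{lem:update} is their calculation.

For finite average-reward MDPs, Murthy and Srikant \cite{MS} prove an $O(1/T)$ rate, and Arda and Eryilmaz \cite{AE} prove linear rates. Both depend on worst-case ratios of stationary probabilities. Nanda and Chen \cite{NC} avoid such ratios by using pointwise monotonicity of values, in finite discounted and shortest-path problems. Gupta and Mahajan \cite{GM} study policy gradient methods with unbounded costs under discounting.

\subsection{Policy iteration and queueing}\label{sec:prior-pi}

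Meyn \cite{Meyn} showed that average-cost policy iteration preserves stability, and that its relative value functions are bounded below and nearly decreasing. Lemmas 5--8 of \cite{GMS} establish similar facts for NPG. Our Lemma~\ref{lem:potential} is an inequality of this type. What we add is to keep the improvement term in the inequality, so that it can pay for the regret.

The drift calculation for MaxWeight is standard \cite{TE,STZ}. So are the reduction of average cost to a shortest-path problem \cite{Bertsekas} and the use of coupling to compare values at nearby states. We combine the last two in Lemma~\ref{lem:moment}.

\section{Model, Assumptions, and Algorithm}\label{sec:model}

The model is that of \cite{GMS}. We write it in terms of nonnegative costs.

\subsection{Markov Decision Processes}

The state space is countable. State $s$ has an action set $A_s$ with $|A_s|\le A_{\max}<\infty$. The reward $r(s,a)$ has a finite supremum $c_{\max}$, and we put
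\[
c(s,a)=c_{\max}-r(s,a),\qquad \cm(s)=\min_a c(s,a),\qquad c_t=c(s_t,a_t).
\]
A policy $\pi$ assigns a distribution $\pi(\cdot\mid s)$ on $A_s$ to each state. We write $P_af(s)$ for the mean of $f$ one step after action $a$ is taken in $s$. Averaging over $a\sim\pi(\cdot\mid s)$ gives $P_\pi f(s)$ and $c_\pi(s)$.

Fix a state $0$, and let $\tau=\min\{t\ge1:s_t=0\}$. Sums over time start at $t=0$, and $\E_s$ denotes expectation from $s_0=s$. A policy is \emph{stable} if $\E_s\sum_{t<\tau}(1+c_t)<\infty$ for every $s$. Under the assumptions of \cite{GMS} all chains are irreducible, and this just means positive recurrence with finite average reward. A stable policy has average cost and relative cost
\[
g_\pi=\frac{\E_0\sum_{t<\tau}c_t}{\E_0\tau},\qquad h_\pi(s)=\E_s\sum_{t<\tau}(c_t-g_\pi).
\]
Then $h_\pi(0)=0$, and conditioning on the first step gives the Poisson equation
\begin{equation}\label{eq:poisson}
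c_\pi-g_\pi+P_\pi h_\pi=h_\pi .
\end{equation}
The average reward and relative value of \cite{GMS} are $J_\pi=c_{\max}-g_\pi$ and $V_\pi=-h_\pi$, and their $\hat r_{\max}$ is $-\cm$.

\subsection{NPG Algorithm}

We abbreviate $g_{\pi_k},h_{\pi_k},J_{\pi_k}$ to $g_k,h_k,J_k$. The advantage of action $a$ under $\pi_k$ is
\[
G_k(s,a)=h_k(s)+g_k-c(s,a)-P_ah_k(s),
\]
which is $Q_k(s,a)-V_k(s)$ in the notation of \cite{GMS}. Given $\pi_0$ and learning rates $\beta_s>1$, NPG sets
\begin{equation}\label{eq:npg}
\pi_{k+1}(a\mid s)=\pi_k(a\mid s)\,\beta_s^{G_k(s,a)}/Z_k(s),
\end{equation}
where $Z_k(s)$ normalizes. For a run of $T$ iterations, the learning rates of \cite{GMS} are
\begin{equation}\label{eq:rates}
\beta_s=1+2\zeta_s+\frac{\zeta_s^2}{\ln2},\qquad \zeta_s=\sqrt{\frac{\ln|A_s|}{TM_s}},\qquad 0<M_s\le M(1+\cm(s))^2 .
\end{equation}
They take $M_s$ to be a particular quadratic in $\cm(s)$. We allow any $M_s$ obeying this bound for some constant $M$. If $|A_s|=1$, then $\beta_s$ has no effect and we set it to $e$.

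\subsection{Generalized Switch with Static Environment}\label{sec:gsse}

The Generalized Switch with Static Environment (GSSE) is a special case of Stolyar's model \cite{Stolyar}, with $n$ job classes and $m$ service options. The state is $q\in\mathbb Z_{\ge0}^n$, and $0$ is the empty state. The cost is $c(q)=|q|^\alpha$, where $|q|=\sum_iq_i$ and $\alpha\ge1$. Under option $j$,
\[
q_i(t+1)=\bigl(q_i(t)+v_i(t)-w_i^j(t)\bigr)^+ .
\]
The arrivals $v_i(t)$ and services $w_i^j(t)$ are independent and are drawn after the option is chosen. Their laws do not depend on $t$. They take values in $\{0,\dots,\ell\}$ and have means $\lambda_i>0$ and $\mu_i^j$, and $\Prob(v_i=0)>0$.

Every option is allowed at $0$. At $q\ne0$, option $j$ is allowed if $q_i\mu_i^j>0$ for some $i$. As in \cite{GMS}, the arrival rates lie inside the stability region: for some $\epsilon>0$ and some probability vector $\gamma$,
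\begin{equation}\label{eq:capacity}
(1+\epsilon)\lambda_i\le\sum\nolimits_j\gamma_j\mu_i^j\quad\text{for all }i.
\end{equation}
We do not need the further conditions $\Prob(v_i>w_i^j)>0$ and $\Prob(v_i=w_i^j)>0$ imposed there.

\subsection{MaxWeight}

MaxWeight, with exponent $\alpha$, picks an option maximizing $\sum_iq_i^\alpha\mu_i^j$. By \eqref{eq:capacity} the maximum is at least $(1+\epsilon)\sum_iq_i^\alpha\lambda_i$, so this option is allowed. \emph{Randomized MaxWeight} follows MaxWeight with probability $1-\kappa$, and otherwise picks an allowed option uniformly. Here $\kappa$ is any fixed number with $0<\kappa<\epsilon/(1+\epsilon)$.

\subsection{Assumptions}\label{sec:assumptions}

Apart from $c_{\max}<\infty$, we use one structural assumption.

\begin{assumption}\label{ass:reach}
For every $z\ge0$ there are an integer $x_z\ge1$ and a number $p_z>0$ such that $\Prob_s(\tau\le x_z)\ge p_z$ under every policy, for every $s\neq0$ with $\cm(s)\le z$.
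\end{assumption}

In a GSSE, every allowed option at $q\ne0$ lowers $|q|$ with probability bounded away from zero, since it may complete a job while nothing arrives. So Assumption~\ref{ass:reach} holds there, even for history-dependent scheduling.

For comparison, Theorem 2 of \cite{GMS} assumes $c_{\max}<\infty$ and the following.
\begin{enumerate}
\item[(H1)] Each set $\{s:\cm(s)\le z\}$ is finite.
\item[(H2)] For some constants $R_1,\dots,R_4$, we have $c(s,a)-\cm(s)\le R_1\cm(s)^2+R_2$ for all $s,a$, and $\cm(s')\le R_3\cm(s)+R_4$ whenever $s'$ can follow $s$.
\item[(H3)] For every $z$ there are $x_z$ and $p_z>0$ such that, under every policy, each state of $\{\cm\le z\}$ is reached from each other one within $x_z$ steps with probability at least $p_z$.
\item[(H4)] The initial policy is stable, and $h_0\le C(1+\cm^2)$ for some constant $C$.
\end{enumerate}
Taking $0$ to be a state with $\cm(0)=0$, (H3) implies Assumption~\ref{ass:reach}.

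\section{Results}\label{sec:results}

We begin with the queueing result, which corresponds to Theorem 1 of \cite{GMS}.

\begin{theorem}\label{thm:queue}
Fix a GSSE and $\alpha\ge1$, and start NPG from randomized MaxWeight. An optimal policy $\pi_*$ exists. With the learning rates \eqref{eq:rates}, the stationary queue lengths satisfy
\[
\E|q_{\pi_T}|^\alpha\le \E|q_{\pi_*}|^\alpha+\frac{c_*}{\sqrt T}\qquad\text{for all }T\ge1,
\]
where $c_*$ does not depend on $T$. With a constant learning rate $\beta>1$, the error is $O(1/T)$.
\end{theorem}
\noindent The proof is in Section~\ref{sec:queue-proof}.

\medskip
For the general result, let $\pi_*$ be an optimal policy, or any other policy that has a stationary distribution with finite average cost $g_*$. Let $J_*=c_{\max}-g_*$, and let $\E_*$ denote expectation over its stationary state-action pair $(s,a)$. The two conditions on the initial policy are
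\begin{align}
D:=\E_*\Bigl[(1+\cm(s))\ln\frac1{\pi_0(a\mid s)}\Bigr]&<\infty,\tag{C1}\label{eq:C1}\\
\E_*[h_0(s)]&<\infty.\tag{C2}\label{eq:C2}
\end{align}
Since $\E_*[\cm(s)]\le g_*$, condition \eqref{eq:C1} holds whenever the probabilities $\pi_0(a\mid s)$ are bounded away from zero. Under (H4), condition \eqref{eq:C2} holds whenever $\E_*[\cm(s)^2]<\infty$. Throughout the paper we put
\[
b=1+g_0,\qquad N_z=1+x_z/p_z,\qquad K=2bN_{2b}.
\]

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{ass:reach} holds, and that $\pi_0$ is stable and satisfies \eqref{eq:C1} and \eqref{eq:C2}. For any learning rates $\beta_s>1$, all NPG iterates are stable, and for all $T\ge1$,
\begin{equation}\label{eq:main}
J_*-J_T\le\frac1T\,\E_*\left[\frac{\ln(1/\pi_0(a\mid s))}{\ln\beta_s}+e\,\bigl(h_0(s)+K\bigr)\right].
\end{equation}
In particular, the learning rates \eqref{eq:rates} give
\[
J_*-J_T\le\frac{c_*}{\sqrt T},\qquad c_*=(1+\sqrt M)D+e\,\bigl(\E_*[h_0(s)]+K\bigr),
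\]
and a constant learning rate gives $J_*-J_T\le O(1/T)$.
\end{theorem}
\noindent The proof is in Section~\ref{sec:general-proof}.

\medskip
When $\E_*[\cm(s)^2]<\infty$, every initial policy admitted by \cite{GMS} can be randomized so that both conditions hold (Appendix~\ref{app:perturb}). Neither condition can simply be dropped.

\begin{proposition}\label{prop:false}
In each of the following settings there is an example in which $\pi_0$ is suboptimal and NPG gives $\pi_k=\pi_0$ for all $k$, whatever the learning rates.
\begin{enumerate}
\item[(a)] A GSSE meeting all the conditions of \cite{GMS}, with $\alpha=1$ and $\pi_0$ equal to MaxWeight. Here \eqref{eq:C2} holds.
\item[(b)] An MDP satisfying (H1)--(H4), with $\pi_0$ uniform. Here \eqref{eq:C1} holds.
\end{enumerate}
\end{proposition}
\noindent The proof is in Appendix~\ref{app:examples}.

\subsection{Challenges}\label{sec:challenges}

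The two conditions enter the proof in \cite{GMS} through its Lemma 4, which bounds the regret in state $s$ by $\sqrt{TM_s\ln|A_s|}+\frac12\log_2|A_s|$ when the values have range $M_s$. The factor $\ln|A_s|$ presumes a uniform start, and \eqref{eq:C1} is a weaker form of that presumption. Also, the dependence on $M_s$ must be linear, because one round with two actions can already have regret $M_s/2$. Once this is corrected, the argument needs $\E_*[M_s]<\infty$. For their quadratic $M_s$, this and (H4) imply \eqref{eq:C2}. So Theorem~\ref{thm:general} covers every case that the argument covers after these repairs.

The obstacle to a direct proof is a lack of monotonicity. Under discounting, each update improves the value in every state, so the gains telescope. Here $h_{k+1}$ can exceed $h_k$, because it measures costs against the lower baseline $g_{k+1}$. We compensate with a scalar factor: the function $e^{g_k/b}(h_k+K)$ does decrease in every state.

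\subsection{Proof sketch}

Let $\delta_k(s)=\sum_a\pi_{k+1}(a\mid s)G_k(s,a)$ be the improvement made in state $s$ at iteration $k$. By the form of the update, the regret in $s$ is at most $\sum_k\delta_k(s)$ plus a term that depends only on $\pi_0$ and $\beta_s$ (Lemma~\ref{lem:update}).

\paragraph{Step 1: Cost controls time.} Under any policy, the expected number of low-cost steps before $\tau$ is bounded. Hence the relative cost bounds the mean of $\tau$ (Lemma~\ref{lem:time}).

\paragraph{Step 2: A decreasing potential.} Each iteration lowers $e^{g_k/b}(h_k+K)$ by at least $\delta_k$. The same calculation shows that $\pi_{k+1}$ is stable and that $g_{k+1}\le g_k$ (Lemma~\ref{lem:potential}).

\paragraph{Step 3: The general result.} We sum over $k$ and average under $\pi_*$.

\paragraph{Step 4: The queueing result.} Randomized MaxWeight has $h_0=O(1+|q|^{\alpha+1})$ (Lemma~\ref{lem:mw}), and this is integrable under an optimal policy (Lemma~\ref{lem:moment}).

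\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:background}--\ref{sec:general-proof} prove Theorem~\ref{thm:general}, and Section~\ref{sec:queue-proof} proves Theorem~\ref{thm:queue}.

\subsection{Background lemmas}\label{sec:background}

We use two textbook facts. The first is the \emph{cycle formula} \cite[Section 1.7]{Norris}. If $0$ can be reached from every state, then a stationary distribution exists exactly when $\E_0\tau<\infty$. It is then unique, and gives each $f\ge0$ the mean $\E_0\sum_{t<\tau}f(s_t)/\E_0\tau$.

The second is that drift inequalities can be summed. If $u$ and $f$ are real functions bounded below and $u+P_\pi f\le f$, then for every bounded stopping time $\sigma$,
\begin{equation}\label{eq:dynkin}
\E_s\Bigl[\sum_{t<\sigma}u(s_t)+f(s_\sigma)\Bigr]\le f(s).
\end{equation}
Indeed, with $\sigma\wedge L$ in place of $\sigma$, the left side is nonincreasing in $L$.

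\begin{lemma}\label{lem:update}
If $\pi_k$ is stable, then $\delta_k\ge0$, and whenever $\pi_k(a\mid s)>0$,
\[
G_k(s,a)\le\delta_k(s)+\frac1{\ln\beta_s}\ln\frac{\pi_{k+1}(a\mid s)}{\pi_k(a\mid s)} .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:poisson}, $G_k(s,\cdot)$ is finite on the support of $\pi_k(\cdot\mid s)$ and has mean zero under it. On that support, \eqref{eq:npg} reads
\[
G_k(s,a)\ln\beta_s=\ln\frac{\pi_{k+1}(a\mid s)}{\pi_k(a\mid s)}+\ln Z_k(s).
\]
Relative entropy is nonnegative. So averaging under $\pi_k$ gives $0\le\ln Z_k(s)$, and averaging under $\pi_{k+1}$ gives $\ln Z_k(s)\le\delta_k(s)\ln\beta_s$. Both claims follow.
\end{proof}

\subsection{Step 1: Cost controls time}

\begin{lemma}\label{lem:time}
Under any policy and from any state $s$, the expected number of times $t<\tau$ with $\cm(s_t)\le z$ is at most $N_z$. Consequently, for $0\le g\le b$ and any stopping time $\sigma\le\tau$ of finite mean,
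\begin{equation}\label{eq:time}
\E_s\sum_{t<\sigma}\max(b,c_t/2)\le K+\E_s\sum_{t<\sigma}(c_t-g).
\end{equation}
\end{lemma}
\begin{proof}
Cover the times $1\le t<\tau$ with $\cm(s_t)\le z$ by blocks of $x_z$ consecutive times, starting each block at the first such time not yet covered. Given the past, each block is the last with probability at least $p_z$. So the expected number of blocks is at most $1/p_z$. Adding time $0$ gives the first claim. For the second, sum the inequality
\[
\max(b,c_t/2)\le c_t-g+2b\,\one\{\cm(s_t)\le 2b\}.
\]
It holds because the right side is at least $c_t+b$ if the indicator is one, and $c_t>2b$ otherwise.
\end{proof}

\subsection{Step 2: A decreasing potential}

\begin{lemma}\label{lem:potential}
Let $h$ be a real function that is bounded below, with $h(0)=0$. Let $0\le g\le b$, let $\delta$ be a nonnegative function, and suppose that a policy $\pi$ satisfies
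\[
c_\pi-g+P_\pi h\le h-\delta .
\]
Then $\pi$ is stable, $g_\pi\le g$, and
\[
e^{g_\pi/b}(h_\pi+K)+\delta\le e^{g/b}(h+K).
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:dynkin} with $u=c_\pi-g+\delta$ and $\sigma=\tau\wedge L$, where $L\ge1$. Keeping only the first $\delta$ term and using $h(0)=0$, we get
\[
\E_s\sum_{t<\tau\wedge L}(c_t-g)\le h(s)-\delta(s)+|\inf h|\;\Prob_s(\tau>L).
\]
The right side is bounded in $L$, so \eqref{eq:time} and monotone convergence show that $\pi$ is stable. We may therefore let $L\to\infty$:
\[
U(s):=K+\E_s\sum_{t<\tau}(c_t-g)\le h(s)+K-\delta(s).
\]
At $s=0$ this gives $(g_\pi-g)\E_0\tau\le0$, so $g_\pi\le g$. By \eqref{eq:time}, $b\,\E_s\tau\le U(s)$. Hence
\[
h_\pi(s)+K=U(s)+(g-g_\pi)\E_s\tau\le\Bigl(1+\frac{g-g_\pi}{b}\Bigr)U(s)\le e^{(g-g_\pi)/b}\bigl(h(s)+K-\delta(s)\bigr).
\]
Multiply by $e^{g_\pi/b}$ and use $e^{g/b}\ge1$.
\end{proof}

\subsection{Step 3: Proof of the general result}\label{sec:general-proof}

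\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose that $\pi_k$ is stable and $g_k\le g_0$, as is true for $k=0$. Then $h_k+K\ge0$ by \eqref{eq:time}, and $\delta_k\ge0$ by Lemma~\ref{lem:update}. The definition of $\delta_k$ says that
\[
c_{\pi_{k+1}}-g_k+P_{\pi_{k+1}}h_k=h_k-\delta_k .
\]
By Lemma~\ref{lem:potential}, $\pi_{k+1}$ is stable, $g_{k+1}\le g_k$, and
\[
e^{g_{k+1}/b}(h_{k+1}+K)+\delta_k\le e^{g_k/b}(h_k+K).
\]
By induction this holds for all $k$. Summing, and using $0\le g_k\le b$, gives
\begin{equation}\label{eq:budget}
(h_k+K)+\sum_{i<k}\delta_i\le e\,(h_0+K)\qquad\text{for all }k.
\end{equation}
The update preserves supports, so we can sum Lemma~\ref{lem:update} over $k<T$ whenever $\pi_0(a\mid s)>0$. With \eqref{eq:budget} and $\pi_T(a\mid s)\le1$, this gives
\begin{equation}\label{eq:regret}
\sum_{k<T}G_k(s,a)\le\frac{\ln(1/\pi_0(a\mid s))}{\ln\beta_s}+e\,\bigl(h_0(s)+K\bigr).
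\end{equation}
By \eqref{eq:C1}, almost every pair $(s,a)$ under $\E_*$ has $\pi_0(a\mid s)>0$. By \eqref{eq:budget} and \eqref{eq:C2}, each $h_k$ is integrable, so stationarity gives $\E_*[P_ah_k(s)]=\E_*[h_k(s)]$. Therefore
\[
\E_*[G_k(s,a)]=g_k-g_*\ge g_T-g_*=J_*-J_T\qquad(k<T).
\]
Averaging \eqref{eq:regret} now proves \eqref{eq:main}, and with it the claim for constant learning rates.

For the rates \eqref{eq:rates} and $|A_s|\ge2$, the inequality $\ln(1+y)\ge y/(1+y)$ gives
\[
\frac1{\ln\beta_s}\le1+\frac1{2\zeta_s}\le1+\sqrt{TM_s}\le(1+\sqrt M)\sqrt T\,(1+\cm(s)).
\]
States with one action contribute nothing to the first term of \eqref{eq:main}. Substituting gives the stated $c_*$.
\end{proof}

\subsection{Step 4: Proof of the queueing result}\label{sec:queue-proof}

Fix a GSSE, and let $\pi_0$ be randomized MaxWeight. Below, $C$ and $\theta$ are positive constants that depend only on the model, $\alpha$ and $\kappa$. They may change from line to line.

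\begin{lemma}\label{lem:mw}
Under $\pi_0$, we have $\E_q\sum_{t<\tau}(1+c_t)\le C(1+|q|)^{\alpha+1}$. In particular, $\pi_0$ is stable and $h_0(q)\le C(1+|q|)^{\alpha+1}$. The same holds for $\kappa=0$.
\end{lemma}
\begin{proof}
Let $f(q)=\sum_iq_i^{\alpha+1}$. The mean service vector $\bar\mu$ of $\pi_0$ at $q$ satisfies
\[
\sum\nolimits_iq_i^\alpha\bar\mu_i\ge(1-\kappa)(1+\epsilon)\sum\nolimits_iq_i^\alpha\lambda_i,
\]
and $(1-\kappa)(1+\epsilon)>1$. Increments are bounded, so Taylor's theorem for $y\mapsto(y^+)^{\alpha+1}$ gives
\[
P_{\pi_0}f(q)-f(q)\le(\alpha+1)\sum_iq_i^\alpha(\lambda_i-\bar\mu_i)+C(1+|q|)^{\alpha-1}\le-\theta(1+|q|^\alpha)+C\,\one\{|q|^\alpha\le z\}
\]
for a large enough $z$. By \eqref{eq:dynkin} and Lemma~\ref{lem:time}, $\theta\,\E_q\sum_{t<\tau}(1+c_t)\le f(q)+CN_z$.
\end{proof}

Finite average cost only bounds the $\alpha$th moment of an optimal policy, while \eqref{eq:C2} needs one moment more. The next lemma supplies it, and has no counterpart in \cite{GMS}.

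\begin{lemma}\label{lem:moment}
There is a stable optimal policy $\pi_*$ with $\E_*|q|^{2\alpha+1}<\infty$.
\end{lemma}
\begin{proof}
We show that the optimal relative cost changes slowly between neighboring states, and then use its square as a Lyapunov function.

\emph{An optimal policy.} A \emph{strategy} from $q$ chooses allowed options using past arrivals, past service variables and private randomness, and has $\E_q\sum_{t<\tau}(1+c_t)<\infty$. Assumption~\ref{ass:reach} holds for strategies, and hence so does Lemma~\ref{lem:time}. Taking infima over strategies, define
\[
g=\inf\frac{\E_0\sum_{t<\tau}c_t}{\E_0\tau}\le g_0,\qquad h(q)=\inf\E_q\sum_{t<\tau}(c_t-g),\qquad W=h+K .
\]
Then
\begin{equation}\label{eq:W}
\theta(1+|q|)^{\alpha+1}\le W(q)\le C(1+|q|)^{\alpha+1}.
\end{equation}
The upper bound is Lemma~\ref{lem:mw}. The lower bound follows from \eqref{eq:time}, because $|q(t)|\ge|q|/2$ for all $t\le|q|/(2n\ell)$.

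Clearly $h(0)\ge0$. A strategy from $0$ whose ratio is $g'\le b$ has $\E_0\tau\le K/b$ by \eqref{eq:time}, so $h(0)\le(g'-g)K/b$. Letting $g'$ approach $g$ gives $h(0)=0$. Conditioning on the first step now yields $h(q)\ge c(q)-g+\min_{j\in A_q}P_jh(q)$. Let $\pi_*$ choose a minimizing option, so that
\begin{equation}\label{eq:Wdrift}
c-g+P_{\pi_*}W\le W.
\end{equation}
By Lemma~\ref{lem:potential}, $\pi_*$ is stable with average cost at most $g$. By the cycle formula it is optimal.

\emph{Neighboring states.} We claim that
\begin{equation}\label{eq:lip}
W(q')\le W(q)+C(1+|q|)^{\alpha+1/3}\qquad\text{if }q_i'\le q_i+\ell\text{ for all }i.
\end{equation}
Run $\pi_*$ from $q$, and drive a second system from $q'$ with the same arrival and service variables. The second system copies the option $j$ of the first when that is allowed, and otherwise takes any allowed option.

This preserves $q_i'(t)\le q_i(t)+\ell$ for all $i$. That is clear when $j$ is copied. When $j$ is not allowed, each class has $q_i'(t)=0$ or $\mu_i^j=0$. In the first case $q_i'(t+1)\le\ell$. In the second, $q_i$ grows by $v_i(t)$ and $q_i'$ grows by at most $v_i(t)$.

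Put $R=2b(1+|q|)^{2/3}$, and let $\sigma$ be the first $t\ge0$ with $|q(t)|\le R$. It has finite mean because $\pi_*$ is stable. For $t<\sigma$, the costs $c_t$ and $c_t'$ of the two systems satisfy $c_t\ge2b\ge2g$ and $c_t'\le(1+n\ell/R)^\alpha c_t$. Hence
\[
c_t'-g\le(1+C/R)(c_t-g),
\]
and the right side is nonnegative. Also $\E\sum_{t<\sigma}(c_t-g)\le W(q)$, by \eqref{eq:Wdrift} and \eqref{eq:dynkin}. If the second system has not returned to $0$ by time $\sigma$, it switches to $\pi_0$. Since $|q'(\sigma)|\le R+n\ell$, its remaining expected cost is at most $CR^{\alpha+1}$ by Lemma~\ref{lem:mw}. This defines a strategy from $q'$, so
\[
W(q')\le K+(1+C/R)W(q)+CR^{\alpha+1}.
\]
Now \eqref{eq:lip} follows from \eqref{eq:W} and $\frac23(\alpha+1)\le\alpha+\frac13$.

\emph{The moment bound.} Consecutive states differ by at most $\ell$ in each coordinate, so \eqref{eq:lip} applies to them in both directions. Thus one step from $q$ changes $W$ by at most $C(1+|q|)^{\alpha+1/3}$. Expanding the square and using \eqref{eq:Wdrift} and \eqref{eq:W},
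\[
P_{\pi_*}(W^2)(q)-W(q)^2\le-2W(q)(|q|^\alpha-g)+C(1+|q|)^{2\alpha+2/3}\le C-\theta|q|^{2\alpha+1}.
\]
By \eqref{eq:dynkin}, $\theta\,\E_0\sum_{t<\tau}|q(t)|^{2\alpha+1}\le W(0)^2+C\,\E_0\tau<\infty$. The cycle formula finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queue}]
Assumption~\ref{ass:reach} was checked in Section~\ref{sec:assumptions}, and $\pi_0$ is stable by Lemma~\ref{lem:mw}. Take $\pi_*$ from Lemma~\ref{lem:moment}. Condition \eqref{eq:C1} holds because $\pi_0$ gives every allowed option probability at least $\kappa/m$. Condition \eqref{eq:C2} holds by Lemmas~\ref{lem:mw} and~\ref{lem:moment}. Apply Theorem~\ref{thm:general}.
\end{proof}

\section{Conclusion}

NPG converges on these infinite-state MDPs because the potential $e^{g_k/b}(h_k+K)$ falls, in every state, by at least the improvement made there. This gives the rate stated in \cite{GMS} once the two missing conditions are supplied. It also shows that the exact algorithm does not need state-dependent learning rates.

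The argument uses exact values to ensure that $\delta_k\ge0$. We do not know whether it extends to estimated values without a drift condition common to all policies, such as the one in \cite{MGMS}.

\appendix

\section{Counterexamples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:false}(a)]
Take one class, with Bernoulli$(1/4)$ arrivals. Option 1 serves four jobs with probability $1/4$, and none otherwise. Option 2 serves one job with probability $3/4$, and none otherwise. All conditions of Section~\ref{sec:gsse} hold, including the two we did not need. Condition \eqref{eq:C2} holds by Lemmas~\ref{lem:mw} and~\ref{lem:moment}.

MaxWeight uses option 1 whenever $q>0$. Fix either option at $q=0$. The update \eqref{eq:npg} leaves this deterministic policy unchanged. The queue leaves $0$ with probability at least $1/16$, and enters $0$ from any other state with probability at most $1/4$. In stationarity, therefore, $\Prob(q=0)/16\le\Prob(q>0)/4$, and so $\E q\ge\Prob(q>0)\ge1/5$.

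Always using option 2 gives a birth--death chain with up probability $1/16$ and down probability $9/16$. Its mean is $1/8<1/5$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}(b)]
The states are $0,1,2,\dots$. Put $H(s)=(2^s-1)(2^s+3)$. Each state has two actions, and rewards are the negatives of the following costs.
\begin{itemize}
\item Action 1 costs $2^s-1$. It moves to $s+1$ with probability $1/4$, and to $0$ otherwise.
\item Action 2 costs $2^s-1+H(s+1)/8$. It moves to $s+1$ with probability $1/8$, and to $0$ otherwise.
\end{itemize}
Here $\cm(s)=2^s-1$, so $\cm(s+1)=2\cm(s)+1$ and $H=\cm^2+4\cm$. This gives (H1) and (H2). Under any policy, state $s'$ is reached from any state within $s'+1$ steps with probability at least $\frac34\,8^{-s'}$, which gives (H3).

For both actions,
\begin{equation}\label{eq:tie}
c(s,a)+P_aH(s)=2^s-1+\tfrac14H(s+1)=H(s)+\tfrac54 .
\end{equation}
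The uniform policy $\pi_0$ moves up with probability $3/16$, so
\[
\E_s[H(s_{\tau\wedge L})]=(3/16)^LH(s+L)\to0\quad\text{as }L\to\infty.
\]
Summing \eqref{eq:tie} up to $\tau$ therefore shows that $\pi_0$ is stable, with $g_0=5/4$ and $h_0=H$. So (H4) holds. (The function $H$ is integrable under the stationary law of $\pi_0$, so the definition of $V_0$ as a limit in \cite{GMS} also gives $V_0=-H$.) Now \eqref{eq:tie} says that $G_0(s,a)=0$ for all $s$ and $a$, and NPG never moves.

Always taking action 1 has stationary law $\frac34\,4^{-s}$ and average cost $1/2<5/4$. This policy is optimal. Indeed, $u=2\cm$ satisfies $c(s,a)+P_au(s)\ge u(s)+\frac12$ for both actions, and $u$ is integrable under every stationary law of finite cost. Thus $J_*-J_T=3/4$ for all $T$. Condition \eqref{eq:C1} holds because $\pi_0$ is uniform.
\end{proof}

\section{Randomizing a general initial policy}\label{app:perturb}

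Assume (H1)--(H4) and $\E_*[\cm(s)^2]<\infty$. The policy $\pi_0$ may be deterministic. By (H2), (H4) and $h_0\ge-K$, there is a constant $C\ge1$ with $-G_0(s,a)\le C(1+\cm(s))^2$ for all $s$ and $a$. Let $\tilde\pi$ act uniformly with probability $\kappa_s=C^{-1}(1+\cm(s))^{-2}$, and follow $\pi_0$ otherwise.

The mean of $-G_0(s,\cdot)$ under $\tilde\pi$ is at most $1$, which says that $c_{\tilde\pi}-b+P_{\tilde\pi}h_0\le h_0$. By Lemma~\ref{lem:potential}, $\tilde\pi$ is stable and $h_{\tilde\pi}+K\le e\,(h_0+K)$. So $\tilde\pi$ satisfies (H4) and \eqref{eq:C2}. It satisfies \eqref{eq:C1} because
\[
\ln\frac1{\tilde\pi(a\mid s)}\le\ln\frac{A_{\max}}{\kappa_s}=O(1+\cm(s)).
\]
Hence Theorem~\ref{thm:general} applies to NPG started from $\tilde\pi$.

\end{document}
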